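# A short proof of the limit theorems for symmetry tests in autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boldin and Shabakaeva proposed two tests of symmetry for the innovations of a stationary $AR(p)$ sequence and obtained their limit laws under the hypothesis and local alternatives. Their argument relies on earlier expansions of the residual empirical distribution function. We prove both theorems, expansions included, from Donsker's theorem for independent uniform variables.

The first test, of omega-square type, uses clean observations. After the probability integral transform, an error in the coefficients acts as a predictable shift of uniform variables. Taken modulo one, the shifted variables are again exactly independent and uniform. A variance bound at a single point then replaces chaining and exponential inequalities.

The second test, of Pearson's type, allows outliers. Here we only need to add a law of large numbers for the affected residuals. The resulting expansion is uniform in its argument, so it also covers the omega-square statistic.

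**Key words:** autoregression, residuals, empirical distribution function, symmetry, outliers, local alternatives.

## 1. Introduction and statement of the problem

Let $\{u_t\}$ be the stationary solution of
$$
u_t=\beta_1u_{t-1}+\dots+\beta_pu_{t-p}+\varepsilon_t,\qquad t\in\mathbb Z. \tag{1.1}
$$
The $\varepsilon_t$ are independent and identically distributed (i.i.d.), with distribution function (d.f.) $G$, mean zero and finite positive variance. The order $p$ is given, while $G$ and $\boldsymbol\beta=(\beta_1,\dots,\beta_p)^T$ are unknown. All roots of $z^p=\beta_1z^{p-1}+\dots+\beta_p$ have modulus less than one.

Boldin and Shabakaeva [1] study the hypothesis
$$
\mathbb S:\quad \varepsilon_1\overset d=-\varepsilon_1 \tag{1.2}
$$
and the local alternatives
$$
\mathbb A_n(\rho):\quad G=(1-\rho_n)P+\rho_nQ,\qquad \rho_n=\min\{1,\rho n^{-1/2}\},\quad\rho\ge0, \tag{1.3}
$$
where $P$ and $Q$ are d.f.'s and $P$ is symmetric about zero. We never use asymmetry of $Q$, so $\mathbb S$ is included as the case $\rho=0$, $Q=P$.

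There are two observation schemes, with one limit theorem for each. In the first scheme the data are $u_{1-p},\dots,u_n$. The key step in [1] is that the empirical d.f.'s of the residuals and of the innovations differ by $o_P(n^{-1/2})$, uniformly on the line. This is quoted from [2]. Results of this kind go back to Boldin [3]; for general versions see Koul and Ossiander [4] and Lee and Wei [5]. The established proofs use chaining or a grid that is refined as $n$ grows. They control the maximum over the grid by higher moments or by exponential inequalities for martingales.

In Section 2 we remove this step. We identify the perturbed process exactly, up to a term constant in its argument, with the difference of two empirical processes of i.i.d. uniform samples. Its equicontinuity is then part of Donsker's theorem, which is needed for the limit law even when $\boldsymbol\beta$ is known. What remains uses only second moments and finite sets that do not depend on $n$.

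The underlying fact is that an independent rotation preserves the uniform law on a circle. It is classical, and is used for instance in randomized quadrature [6]. We know of no earlier application of it to residual empirical processes.

In the second scheme, a local form of the contamination model of Martin and Yohai [7], the data are
$$
y_t=u_t+z_t\xi_t,\qquad t=1-p,\dots,n. \tag{1.4}
$$
Here the $z_t$ are i.i.d. Bernoulli variables with success probability $\gamma_n=\min\{1,\gamma n^{-1/2}\}$, $\gamma\ge0$. The $\xi_t$ are i.i.d. with an arbitrary fixed law $\Pi$. The sequences $\{u_t\},\{z_t\},\{\xi_t\}$ are independent. For this scheme [1] quotes a pointwise expansion from [8]; see also [9], and [10] for a detailed proof with $p=1$. In Section 3 we deduce the expansion from Section 2, for all $p$ and uniformly on the line.

Throughout, $I(\cdot)$ is an indicator, $|\cdot|$ is the Euclidean norm, sums over $t$ run from $1$ to $n$, and limits are taken as $n\to\infty$. We fix finite $R,\Gamma\ge0$ and take $\rho\le R$, $\gamma\le\Gamma$ and $n\ge\max\{R^2,\Gamma^2\}$. **In the lemmas, $\rho$ and $\gamma$ may vary with $n$ within these bounds.**

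## 2. The symmetry test in the scheme without outliers

Put $U_t=(u_{t-1},\dots,u_{t-p})^T$. For an estimator $\hat{\boldsymbol\beta}_n$, let $\hat\varepsilon_t=u_t-\hat{\boldsymbol\beta}_n^TU_t$, and set
$$
\hat G_n(x)=n^{-1}\sum_tI(\hat\varepsilon_t\le x),\qquad G_n(x)=n^{-1}\sum_tI(\varepsilon_t\le x).
$$
The statistic of [1] is
$$
\hat\omega_n^2=n\int_{-\infty}^{\infty}[\hat G_n(x)+\hat G_n(-x)-1]^2\,d\hat G_n(x).
$$
Its counterpart for an observed i.i.d. sample was studied by Orlov [11], whose result we shall not need.

For i.i.d. uniform variables $V_1,\dots,V_n$ on $(0,1)$ write
$$
\alpha_n^V(s)=n^{-1/2}\sum_t[I(V_t\le s)-s],\qquad 0\le s\le1.
$$
Donsker's theorem [12, Theorem 14.3] states:

*The process $\alpha_n^V$ converges in distribution in the Skorokhod space $D[0,1]$ to a Brownian bridge $v$. In particular, $\sup_s|\alpha_n^V(s)|=O_P(1)$, and for every $c>0$*
$$
\lim_{\eta\to0}\limsup_{n\to\infty}\mathsf P\Big(\sup_{|s-s'|\le\eta}|\alpha_n^V(s)-\alpha_n^V(s')|>c\Big)=0. \tag{2.1}
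$$

The assumptions are those of [1].

**Condition (i).** Both $P$ and $Q$ have mean zero and finite variance.

**Condition (ii).** The derivatives $P''$ and $Q''$ exist everywhere and are bounded.

**Condition (iii).** Under $\mathbb A_n(\rho)$, for the fixed $\rho$ in question, $n^{1/2}(\hat{\boldsymbol\beta}_n-\boldsymbol\beta)=O_P(1)$.

Taylor's formula gives $1\ge P(x+1)-P(x)\ge P'(x)-\frac12\sup|P''|$, and likewise for $Q$. So a single constant $L$ bounds the first two derivatives of $P$, $Q$ and $G$ in absolute value.

Also, $u_t=\sum_{j\ge0}c_j\varepsilon_{t-j}$ with $\sum_j|c_j|<\infty$. Condition (i) and the triangle inequality in $L^2$ therefore give
$$
\mathsf E|U_t|^2\le C,\qquad \mathsf E\Big|\sum_tU_t\Big|^2\le Cn, \tag{2.2}
$$
with $C$ independent of $n$ and $\rho$.

The following lemma is the main step. We write $\lfloor a\rfloor$ for the integer part of $a$ and $\langle a\rangle=a-\lfloor a\rfloor$ for its fractional part.

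**Lemma 2.1.** *For each $n$, let $\mathcal F_0\subset\dots\subset\mathcal F_n$ be $\sigma$-fields. Let $V_t$ be uniform on $(0,1)$, $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Let $b_t$ be $\mathcal F_{t-1}$-measurable, with $n^{-1}\sum_t\mathsf E|b_t|\to0$. Then the process*
$$
M_n(s;b)=n^{-1/2}\sum_t\big(\lfloor s-V_t+b_t\rfloor-\lfloor s-V_t\rfloor-b_t\big)
$$
*satisfies $\sup_{0\le s\le1}|M_n(s;b)|=o_P(1)$.*

**Proof.** Put $W_t=\langle V_t-b_t\rangle$. Given $\mathcal F_{t-1}$, this is a rotation of a uniform variable, and so is uniform. Hence $W_1,\dots,W_n$ are i.i.d. uniform.

The $t$-th summand of $M_n$ equals $\langle s-V_t\rangle-\langle s-W_t\rangle$. For $s\in[0,1]$ and $w\in(0,1)$ we have $\langle s-w\rangle=s-w+1-I(w\le s)$. Therefore, almost surely,
$$
M_n(s;b)=M_n(0;b)+\alpha_n^W(s)-\alpha_n^V(s),\qquad 0\le s\le1. \tag{2.3}
$$
Applying (2.1) to each of the two samples separately, we see that $M_n$ also satisfies (2.1).

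Now fix $s$. Given $\mathcal F_{t-1}$, the difference
$$
\lfloor s-V_t+b_t\rfloor-\lfloor s-V_t\rfloor=\lfloor\langle s-V_t\rangle+b_t\rfloor
$$
equals $\lfloor b_t\rfloor+1$ with probability $\langle b_t\rangle$, and $\lfloor b_t\rfloor$ otherwise. Its conditional mean is $b_t$, and its conditional variance is $\langle b_t\rangle(1-\langle b_t\rangle)\le|b_t|$. The summands of $M_n$ are thus orthogonal, and
$$
\mathsf EM_n^2(s;b)\le n^{-1}\sum_t\mathsf E|b_t|\to0.
$$
So $\max_{0\le i\le k}|M_n(i/k;b)|=o_P(1)$ for each fixed $k$. By (2.1) for $M_n$, letting $k\to\infty$ finishes the proof. $\square$

We apply the lemma to
$$
H_n(x,\tau)=n^{-1/2}\sum_t\big[I(\varepsilon_t\le x+n^{-1/2}\tau^TU_t)-I(\varepsilon_t\le x)\big],\qquad\tau\in\mathbb R^p.
$$
Bracketing over a finite net of parameter values is a standard device; see [13].

**Lemma 2.2.** *Under $\mathbb A_n(\rho)$ and Conditions (i), (ii), for every finite $K$,*
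$$
\sup_{x\in\mathbb R,\ |\tau|\le K}|H_n(x,\tau)|=o_P(1).
$$
*Hence $\sup_x|H_n(x,\hat\tau)|=o_P(1)$ for any random vectors $\hat\tau=O_P(1)$.*

**Proof.** Take $V_t=G(\varepsilon_t)$ and $\mathcal F_t=\sigma(\varepsilon_j,\ j\le t)$. Since $G$ is continuous, $V_t$ is uniform. Almost surely $\varepsilon_t=G^{-1}(V_t)$, where $G^{-1}(s)=\inf\{x:G(x)\ge s\}$. So, for all $y$ simultaneously,
$$
I(\varepsilon_t\le y)=I(V_t\le G(y))=1+\lfloor G(y)-V_t\rfloor. \tag{2.4}
$$
Fix $\eta>0$ and a finite $\eta$-net $\Theta$ in the ball $\{\theta\in\mathbb R^p:|\theta|\le LK\}$. For $\theta\in\Theta$ put
$$
b_t^{\pm}(\theta)=n^{-1/2}\theta^TU_t\pm\big(\eta n^{-1/2}|U_t|+LK^2n^{-1}|U_t|^2\big).
$$
By (2.2), each of these finitely many sequences satisfies the assumptions of Lemma 2.1.

Given $x$ and $|\tau|\le K$, set $s=G(x)$ and choose $\theta\in\Theta$ with $|G'(x)\tau-\theta|\le\eta$. By Taylor's formula, for all $t$,
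$$
s+b_t^-(\theta)\le G(x+n^{-1/2}\tau^TU_t)\le s+b_t^+(\theta).
$$
By (2.4) and the monotonicity of the integer part, $H_n(x,\tau)$ lies between the two numbers $M_n(s;b^\pm(\theta))+n^{-1/2}\sum_tb_t^\pm(\theta)$. Hence
$$
\sup_{x,\,|\tau|\le K}|H_n(x,\tau)|\le\max_{\theta,\pm}\sup_s|M_n(s;b^\pm(\theta))|
+\frac{LK}{n}\Big|\sum_tU_t\Big|+\frac{\eta}{n}\sum_t|U_t|+\frac{LK^2}{n^{3/2}}\sum_t|U_t|^2 .
$$
The first term is $o_P(1)$ by Lemma 2.1. By (2.2), the sum of the other three has expectation at most $\eta C^{1/2}+O(n^{-1/2})$. Since $\eta$ is arbitrary, the lemma follows. $\square$

We can now prove the first theorem of [1]. Put $\delta(s)=\rho\,[Q(P^{-1}(s))-s]$ for $0<s<1$.

**Theorem 2.1.** $1^0$. *Under $\mathbb S$, with Conditions (i), (ii) for $P$ and Condition (iii) for $\rho=0$,*
$$
\hat\omega_n^2\xrightarrow{d}\int_0^1[v(s)+v(1-s)]^2\,ds.
$$
$2^0$. *Under $\mathbb A_n(\rho)$ with fixed $\rho>0$ and Conditions (i)–(iii),*
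$$
\hat\omega_n^2\xrightarrow{d}\int_0^1[v(s)+v(1-s)+\delta(s)+\delta(1-s)]^2\,ds.
$$

**Proof.** We treat all $\rho\ge0$ together. Let $\psi=\rho(Q-P)$, a bounded continuous function, and let $\hat\tau=n^{1/2}(\hat{\boldsymbol\beta}_n-\boldsymbol\beta)$. Then $\hat\varepsilon_t=\varepsilon_t-n^{-1/2}\hat\tau^TU_t$. By (2.4), uniformly in $x$,
$$
\begin{aligned}
n^{1/2}[\hat G_n(x)-P(x)]&=H_n(x,\hat\tau)+\alpha_n^V(G(x))+\psi(x)\\
&=\alpha_n^V(P(x))+\psi(x)+o_P(1).
\end{aligned} \tag{2.5}
$$
The second equality uses Lemma 2.2, the bound $|G-P|\le\rho_n$, and (2.1).

For $f\in D[0,1]$ and a d.f. $F$ define
$$
\Phi(f,F)=\int[f(P(x))+f(1-P(x))+\psi(x)+\psi(-x)]^2\,dF(x).
$$
Add (2.5) at $x$ and at $-x$. Since $P(-x)=1-P(x)$ and $\sup|\alpha_n^V|=O_P(1)$, we obtain
$$
\hat\omega_n^2=\Phi(\alpha_n^V,\hat G_n)+o_P(1).
$$
Relation (2.5) also gives $\sup|\hat G_n-P|=o_P(1)$. Hence $(\alpha_n^V,\hat G_n)\xrightarrow{d}(v,P)$, where d.f.'s carry the weak topology.

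The functional $\Phi$ is continuous at $(f,P)$ whenever $f$ is continuous. Indeed, if $f_n\to f$ in $D[0,1]$, the convergence is uniform, so $\Phi(f_n,F_n)-\Phi(f,F_n)\to0$. If also $F_n\to P$ weakly, then $\Phi(f,F_n)\to\Phi(f,P)$, because the integrand is bounded and continuous. The continuous mapping theorem now gives $\hat\omega_n^2\xrightarrow{d}\Phi(v,P)$.

Finally, substitute $x=P^{-1}(s)$. We have $P(P^{-1}(s))=s$ and $\psi(P^{-1}(s))=\delta(s)$. By symmetry, $-P^{-1}(s)=P^{-1}(1-s)$ for all but countably many $s$. So $\Phi(v,P)$ is the stated integral. $\square$

**Remark 2.1.** Part $2^0$ is stated in [1] with the further assumption that $\delta$ is continuous. The proof does not require it.

## 3. The symmetry test in the scheme with outliers

We turn to the data (1.4). Put $Y_t=(y_{t-1},\dots,y_{t-p})^T$. For an estimator $\hat{\boldsymbol\beta}_n^y$, let $\hat G_n^y$ be the empirical d.f. of the residuals $\hat\varepsilon_t^y=y_t-(\hat{\boldsymbol\beta}_n^y)^TY_t$, $t=1,\dots,n$.

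**Condition (iv).** Under $\mathbb A_n(\rho)$, the vector $n^{1/2}(\hat{\boldsymbol\beta}_n^y-\boldsymbol\beta)$ is bounded in probability uniformly in $\rho\le R$, $\gamma\le\Gamma$:
$$
\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{\rho\le R,\ \gamma\le\Gamma}\mathsf P\big(n^{1/2}|\hat{\boldsymbol\beta}_n^y-\boldsymbol\beta|>K\big)=0.
$$

With $\beta_0=-1$, set
$$
\Lambda(x)=\sum_{j=0}^p\mathsf EP(x+\beta_j\xi_1),\qquad\Delta(x,\Pi)=\Lambda(x)-(p+1)P(x).
$$
The shift $\Delta$, and the next lemma for fixed $x$, are due to Boldin and Petriev [9] and Boldin [8]. We compute the shift as in [10], by conditioning on the positions of the outliers.

**Lemma 3.1.** *Under $\mathbb A_n(\rho)$ and Conditions (i), (ii), (iv),*
$$
\sup_x\big|n^{1/2}[\hat G_n^y(x)-G_n(x)]-\gamma\Delta(x,\Pi)\big|=o_P(1). \tag{3.1}
$$

**Proof.** Put
$$
\hat\tau=n^{1/2}(\hat{\boldsymbol\beta}_n^y-\boldsymbol\beta),\qquad \zeta_t=\sum_{j=0}^p\beta_jz_{t-j}\xi_{t-j},\qquad J_t=\max\{z_t,\dots,z_{t-p}\}.
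$$
Then $\hat\varepsilon_t^y=\varepsilon_t-\zeta_t-n^{-1/2}\hat\tau^TY_t$. When $J_t=0$ we have $\zeta_t=0$ and $Y_t=U_t$. Therefore
$$
n^{1/2}[\hat G_n^y(x)-G_n(x)]=H_n(x,\hat\tau)+T_n(x)-T_n^0(x),
$$
where
$$
T_n(x)=n^{-1/2}\sum_tJ_t\,I(\varepsilon_t\le x+\zeta_t+n^{-1/2}\hat\tau^TY_t),
$$
and $T_n^0$ is the same sum with $(\zeta_t,Y_t)$ replaced by $(0,U_t)$.

Lemma 2.2 disposes of $H_n$. We shall prove
$$
\sup_x|T_n(x)-\gamma\Lambda(x)|=o_P(1), \tag{3.2}
$$
using nothing about $\hat\tau$ except $\hat\tau=O_P(1)$. The case $\xi_t\equiv0$ of (3.2) then gives $\sup_x|T_n^0(x)-\gamma(p+1)P(x)|=o_P(1)$, and (3.1) follows.

First consider $\bar T_n(x)=n^{-1/2}\sum_tJ_tI(\varepsilon_t\le x+\zeta_t)$ for fixed $x\in[-\infty,\infty]$. The terms of the sum are stationary $p$-dependent indicators with mean at most $(p+1)\gamma_n$. Hence
$$
\operatorname{Var}\bar T_n(x)\le(2p+1)(p+1)\gamma_n\to0.
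$$
Two or more of $z_t,\dots,z_{t-p}$ equal one with probability $O(\gamma_n^2)$, so
$$
\mathsf E\bar T_n(x)=n^{1/2}\Big[\gamma_n(1-\gamma_n)^p\sum_{j=0}^p\mathsf EG(x+\beta_j\xi_1)+O(\gamma_n^2)\Big]=\gamma\Lambda(x)+O(n^{-1/2}).
$$
Thus $\bar T_n(x)-\gamma\Lambda(x)=o_P(1)$. This holds uniformly in $x$ by the Glivenko–Cantelli argument. Namely, fix $\eta>0$ and choose $-\infty=a_0<\dots<a_k=\infty$ so that $\Lambda(a_i)-\Lambda(a_{i-1})\le\eta$. By monotonicity,
$$
\sup_x|\bar T_n(x)-\gamma\Lambda(x)|\le\max_i|\bar T_n(a_i)-\gamma\Lambda(a_i)|+\Gamma\eta.
$$

To pass from $\bar T_n$ to $T_n$, let $N_n$ be the number of $t\le n$ with $J_t=1$ and $|\hat\tau^TY_t|>\eta n^{1/2}$. For all $x$,
$$
\bar T_n(x-\eta)-n^{-1/2}N_n\le T_n(x)\le\bar T_n(x+\eta)+n^{-1/2}N_n. \tag{3.3}
$$
We have $|Y_t|\le S_t:=|U_t|+\sum_{j=1}^p|\xi_{t-j}|$. The variable $S_t$ is independent of $J_t$, and is bounded in probability by (2.2). So, for every $K$,
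$$
n^{-1/2}\,\mathsf E\big[N_nI(|\hat\tau|\le K)\big]\le(p+1)\Gamma\,\mathsf P(KS_1>\eta n^{1/2})\to0.
$$
Hence $n^{-1/2}N_n=o_P(1)$. Since $\Lambda$ is Lipschitz and $\eta$ is arbitrary, (3.3) gives (3.2). $\square$

We now recall the second statistic of [1]. Take $0=x_0<x_1<\dots<x_m=\infty$, and put
$$
B_j^+=(x_{j-1},x_j],\qquad B_j^-=(-x_j,-x_{j-1}],\qquad j=1,\dots,m.
$$
Let $p_j^\pm$ and $q_j^\pm$ be the masses of $B_j^\pm$ under $P$ and $Q$. By symmetry $p_j^-=p_j^+$, and these numbers are assumed positive. If $\hat\nu_j^\pm$ counts the residuals $\hat\varepsilon_t^y$ in $B_j^\pm$, the statistic is
$$
\hat\chi_n^2=\sum_{j=1}^m\frac{(\hat\nu_j^+-\hat\nu_j^-)^2}{2\hat\nu_j^+}.
$$
It may be given any value when a denominator vanishes.

Let $\mathcal P=\operatorname{diag}\{2p_1^+,\dots,2p_m^+\}$. Let $\boldsymbol q^\pm$, $\hat{\boldsymbol\nu}^\pm$ and $\boldsymbol\delta(\Pi)$ be the vectors with coordinates $q_j^\pm$, $\hat\nu_j^\pm$ and
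$$
\delta_j(\Pi)=\Delta(x_j,\Pi)-\Delta(x_{j-1},\Pi)-[\Delta(-x_{j-1},\Pi)-\Delta(-x_j,\Pi)],
$$
where $\Delta(\pm\infty,\Pi)=0$. Write $F_m(x,\lambda^2)$ for the chi-square d.f. with $m$ degrees of freedom and noncentrality $\lambda^2$.

**Theorem 3.1.** $1^0$. *Under $\mathbb S$, with Conditions (i), (ii) for $P$ and Condition (iv) for $\rho=0$,*
$$
\sup_{x\in\mathbb R,\ \gamma\le\Gamma}|\mathsf P(\hat\chi_n^2\le x)-F_m(x,\lambda^2)|\to0,\qquad\lambda^2=\gamma^2|\mathcal P^{-1/2}\boldsymbol\delta(\Pi)|^2.
$$
$2^0$. *Under $\mathbb A_n(\rho)$ and Conditions (i), (ii), (iv),*
$$
\sup_{x\in\mathbb R,\ \gamma\le\Gamma,\ \rho\le R}|\mathsf P(\hat\chi_n^2\le x)-F_m(x,\lambda^2)|\to0,
$$
*where $\lambda^2=|\mathcal P^{-1/2}[\rho(\boldsymbol q^+-\boldsymbol q^-)+\gamma\boldsymbol\delta(\Pi)]|^2$.*

**Proof.** Part $1^0$ is the case $R=0$, $Q=P$ of part $2^0$. By compactness, it suffices to prove that the supremum over $x$ tends to zero along any sequence of sample sizes and parameters for which $(\rho,\gamma)\to(\rho_*,\gamma_*)$. Put $\boldsymbol\mu=\rho_*(\boldsymbol q^+-\boldsymbol q^-)+\gamma_*\boldsymbol\delta(\Pi)$.

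Let $X_t$ be the vector with coordinates $I(\varepsilon_t\in B_j^+)-I(\varepsilon_t\in B_j^-)$. For each $n$ these vectors are i.i.d., with $|X_t|\le1$ and mean $\rho n^{-1/2}(\boldsymbol q^+-\boldsymbol q^-)$. The intervals are disjoint, so $X_tX_t^T$ is diagonal, and the covariance matrix of $X_t$ tends to $\mathcal P$. Lemma 3.1 and Lindeberg's central limit theorem give
$$
n^{-1/2}(\hat{\boldsymbol\nu}^+-\hat{\boldsymbol\nu}^-)=n^{-1/2}\sum_tX_t+\gamma\boldsymbol\delta(\Pi)+o_P(1)\xrightarrow{d}\mathcal N(\boldsymbol\mu,\mathcal P).
$$
Lemma 3.1 and Chebyshev's inequality also give $\hat\nu_j^+/n\to p_j^+$ in probability. Hence the d.f. of $\hat\chi_n^2$ converges weakly to $F_m(\cdot,|\mathcal P^{-1/2}\boldsymbol\mu|^2)$, and so does $F_m(\cdot,\lambda^2)$. The limit is continuous, so both convergences are uniform in $x$ by Pólya's theorem. $\square$

**Remark 3.1.** In [1] the omega-square statistic is not studied under contamination, because the expansion used there is only pointwise. Lemma 3.1 removes this obstacle. For fixed $\rho$ and $\gamma$ it gives (2.5) for $\hat G_n^y$, with $\psi$ replaced by the bounded continuous function $\psi+\gamma\Delta(\cdot,\Pi)$. The rest of that proof is unchanged. So, under Conditions (i), (ii), (iv), Theorem 2.1 holds for the statistic built from $\hat G_n^y$, with the limit of part $2^0$ and with $\delta(s)$ replaced by $\delta(s)+\gamma\Delta(P^{-1}(s),\Pi)$.
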